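# ON THE EXACT CONVERGENCE AREA OF THE TWO-STEP MODULUS-BASED AOR METHOD FOR HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Wu recently gave a sufficient condition for the convergence of the two-step modulus-based accelerated overrelaxation (TMAOR) method on a class of horizontal linear complementarity problems with $H_+$-matrices. It involves the two parameters $\alpha,\beta$ and a spectral radius $\varrho$. We determine exactly, boundary included, the pairs $\alpha>0$, $\beta\ge0$ for which the method converges on every problem of that class, of any order, with a given $\varrho$. Their bound on $\alpha$ is optimal, while their bound on $\beta$ can be too small by an arbitrarily large factor. In part of the exact area the method always converges although a single sweep need not be a contraction in any norm.

**Keywords** Horizontal linear complementarity problem, TMAOR method, exact convergence area.

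**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(q,A,B)$ asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1.1}$$

The case $B=I$ is the linear complementarity problem (LCP).

Modulus-based matrix splitting methods were introduced for the LCP by Bai [1], and Zhang [13] gave their two-step form. Mezzadri and Galligani [8] carried the one-step methods over to (1.1). Zheng and Vong [14] did the same for the two-step methods, which include the TMAOR method, and asked how their convergence theorems could be improved. Their TMAOR theorem needs $\beta\le\alpha$ and a sign condition on $A$ and $B$. Li and Wu [7] removed both requirements. For modulus-based AOR methods for the LCP, the restriction $\beta\le\alpha$ had been removed in [4], and the choice of the parameters was studied in [3].

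For linear systems, the counterpart of the TMAOR method is the symmetric AOR (SAOR) method [6]. Neumaier and Varga [9] found the exact convergence domain of its special case $\beta=\alpha$, the SSOR method, over $H$-matrices with a given Jacobi radius. That result is the model for ours.

In this paper we find the largest area in $\alpha>0$, $\beta\ge0$ that can replace the one in the TMAOR theorem of [7]. We prove convergence at every point of this area and construct a counterexample at every other point. The convergence proof estimates the whole error sequence at once, in the manner of the small-gain theorem [12], using one norm adapted to a family of operators, an idea that goes back to [10]. The main counterexamples use cyclic matrices, which are familiar from SSOR theory [9, 11].

We now fix the notation and record two elementary lemmas.

Write $A=D_A-L_A-U_A=D_A-C_A$, with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular. Absolute values and inequalities are entrywise, and $\rho(\cdot)$ is the spectral radius. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle=|D_A|-|C_A|$ is a nonsingular $M$-matrix.

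Let $\ell^2=\ell^2(\mathbb Z)$, with norm $\|\cdot\|$. For $u\in\ell^2$ put $u^o=(u_{2k+1})_k$ and $u^e=(u_{2k})_k$. Define
$$(Su)_t=u_{t-1},\qquad (Vu)_t=u_{-t},$$
and let $P$ be the projection that keeps the entries with odd index. A *multiplier* is an operator $(\Theta u)_t=\theta_tu_t$ with all $\theta_t\in[-1,1]$.

For a norm $N$ on $\ell^2$, the induced operator norm is also written $N$. We call $N$ *admissible* if it is equivalent to $\|\cdot\|$, $S$ is an isometry for $N$, and $N(\Theta)\le1$ for every multiplier.

**Lemma 1.1.** [2] *Let $J\ge0$ be a square matrix. Then $\rho(I+J)=1+\rho(J)$. Moreover, $\rho(J)<1$ if and only if $I-J$ is a nonsingular $M$-matrix, and in that case $Jv<v$ for some $v>0$.*

**Lemma 1.2.** *If $N$ is admissible, so are $u\mapsto N(Vu)$ and the dual norm $N'(u)=\sup_{N(v)\le1}|\langle u,v\rangle|$. Also $N'(K^*)=N(K)$ for every bounded operator $K$.*

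**Proof.** The last identity is the usual duality of operator norms. The rest follows because $S^*=VSV=S^{-1}$, $\Theta^*=\Theta$, and $V\Theta V$ is a multiplier. □

## 2. The TMAOR method

We begin by recalling the method. Fix a positive diagonal matrix $\Omega$ and $\gamma>0$, and let $A$ and $B$ have positive diagonals. Put $D=D_A+D_B\Omega$ and

$$L=D^{-1}(L_A+L_B\Omega),\qquad U=D^{-1}(U_A+U_B\Omega),\qquad R=D^{-1}(B\Omega-A).$$

The substitution $z=\gamma^{-1}(|x|+x)$, $r=\gamma^{-1}\Omega(|x|-x)$, whose inverse is $x=\frac\gamma2(z-\Omega^{-1}r)$, turns (1.1) into

$$x=(L+U)x+R|x|-\gamma D^{-1}q. \tag{2.1}$$

**The TMAOR method** [14]. Given $x^{(0)}\in\mathbb R^n$, compute for $k=0,1,\dots$

$$\begin{cases}(I-\beta L)x^{(k+\frac12)}=[(1-\alpha)I+(\alpha-\beta)L+\alpha U]x^{(k)}+\alpha R|x^{(k)}|-\alpha\gamma D^{-1}q,\\[2pt] (I-\beta U)x^{(k+1)}=[(1-\alpha)I+(\alpha-\beta)U+\alpha L]x^{(k+\frac12)}+\alpha R|x^{(k+\frac12)}|-\alpha\gamma D^{-1}q,\end{cases} \tag{2.2}$$

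and obtain $(z^{(k)},r^{(k)})$ from $x^{(k)}$ by the substitution above.

These are the equations of [7, 14] multiplied by $\alpha D^{-1}$. Throughout, $\alpha>0$ and $\beta\ge0$. We say that the method *converges* if, for every $q$ and $x^{(0)}$, problem (1.1) has a unique solution and $(z^{(k)},r^{(k)})$ tends to it.

The result of Li and Wu concerns the class given by

$$A,B\ \text{are } H_+\text{-matrices},\qquad \Omega\ge D_AD_B^{-1},\qquad |C_B|\Omega\le|C_A|, \tag{2.3}$$

and the quantity $\varrho=\rho[D^{-1}(D_B\Omega+|C_A|)]$.

**Theorem 2.1.** [7, Theorem 2.4] *Under (2.3), the TMAOR method converges if*

$$\max\{\alpha,2\beta-\alpha\}\,\varrho<\min\{1,\alpha\}. \tag{2.4}$$

It is convenient to work with the matrix
$$J=|L|+|U|+|R|.$$
As observed in [7], (2.3) gives $|C_A+C_B\Omega|+|C_A-C_B\Omega|=2|C_A|$. Hence $I+J=2D^{-1}(D_B\Omega+|C_A|)$ and $I-J=2D^{-1}\langle A\rangle$. By Lemma 1.1,

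$$\rho(J)=2\varrho-1\in[0,1)\qquad\text{under (2.3)}. \tag{2.5}$$

Our convergence theorem needs only a bound on $\rho(J)$.

**Theorem 2.2.** *Let $A,B$ have positive diagonals and let $\rho(J)\le\mu<1$. Let $\alpha>0$, $\beta\ge0$, and put $g=1-\alpha(1-\mu)$. If*

$$\alpha<\frac2{1+\mu},\qquad \beta\mu<1+g,\qquad \beta\mu\le\frac{1+g^2}{1+g}, \tag{2.6}$$

*then the TMAOR method converges, and the convergence is R-linear.*

The first inequality in (2.6) gives $|g|<1$, so the third is meaningful. We prepare the proof with two lemmas.

**Lemma 2.1.** *Let $0\le\sigma<1$, $0<a\le1-\sigma$, $b>0$, $h=a+b$, and*
$$K=(I-\sigma S)^{-1}(hP+aPS-bSP).$$

(1) *If $b\le\sigma h$, there is an admissible norm $N$ with $N(K)\le1$.*

(2) *If $b>\sigma$ and $(\sigma+a)(b-\sigma)=1-h$, there is an admissible norm $N$ with $N(K)\le1$ and $N(KSK)<1$.*

**Proof.** Identify $u$ with $(u^o,u^e)$ and take the Fourier transform of both components. Then $S$, $P$ and $K$ act as multiplication by matrix functions of $\tau$, $|\tau|=1$:

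$$S=\begin{pmatrix}0&1\\ \tau&0\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad K(\tau)=\frac1{1-\sigma^2\tau}\begin{pmatrix}h-\sigma b\tau&a\\-d\tau&\sigma a\tau\end{pmatrix},$$

where $d=b-\sigma h$. Note that $a+d=(1-\sigma)h$.

(1) Here $d\le0$, and $K_{11}(\tau)=h-\sigma d\tau/(1-\sigma^2\tau)$. The suprema of the moduli of the entries in the first column add up to at most
$$h-\frac{(1+\sigma)d}{1-\sigma^2}=\frac a{1-\sigma}\le1.$$
The same bound holds for the second column. So we can take $N(u)=\|u^o\|+\|u^e\|$.

(2) Here $h<1$ and $d>0$. Let $\Lambda=\operatorname{diag}(\sqrt d,\sqrt a)$ and

$$\widehat K(\tau)=\Lambda K(\tau)\Lambda^{-1}=\frac1{1-\sigma^2\tau}\begin{pmatrix}h-\sigma b\tau&\sqrt{ad}\\-\sqrt{ad}\,\tau&\sigma a\tau\end{pmatrix}.$$

We first show that its singular values $s_1\ge s_2$ are at most $1$. Since $ab\le1-\sigma$,
$$s_1s_2=\frac{ab}{|1-\sigma^2\tau|}\le1.$$
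Using the Frobenius norm for $s_1^2+s_2^2$, we get

$$\begin{aligned}F(\tau)&:=|1-\sigma^2\tau|^2(1-s_1^2)(1-s_2^2)\\&=|1-\sigma^2\tau|^2-|h-\sigma b\tau|^2-2ad-\sigma^2a^2+a^2b^2\\&=F(-1)+2\sigma(hb-\sigma)(1+\operatorname{Re}\tau).\end{aligned}$$

Moreover,
$$\det[(I-\sigma S)(I-K(\tau))]=1-h+(\sigma+a)(b-\sigma)\tau,$$
which vanishes at $\tau=-1$. Thus the real symmetric matrix $\widehat K(-1)$ has the eigenvalue $1$, and $F(-1)=0$. Since $h>\sigma+a$,
$$hb-\sigma=(b-\sigma)\,[h-\sigma(\sigma+a)]\ge0.$$
Therefore $F\ge0$. Together with $s_1s_2\le1$, this gives $s_1\le1$.

Next we build the norm. Put
$$c=\frac{\min\{a,d\}}{\max\{a,d\}},\qquad Q(u)=\|u^o\|^2+c\|u^e\|^2,\qquad N(u)^2=\max\{Q(u),Q(Su)\}.$$
The norm $N$ is admissible, and $N(u)\ge\max\{\|u^o\|,\|u^e\|\}$. Let $Y=K$ if $a\le d$, and $Y=K^*$ if $a\ge d$. When $a=d$, both choices are allowed. Then

$$Q(Yu)\le Q(u),\qquad \|(Yu)^e\|\le\frac h{1+c}\,N(u). \tag{2.7}$$

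The first inequality holds because $\Lambda K\Lambda^{-1}$ and its adjoint $\Lambda^{-1}K^*\Lambda$ have norm at most $1$. The second holds because the suprema of the moduli of the entries in the second row of $Y$ add up to at most $\max\{a,d\}/(1-\sigma)=h/(1+c)$.

Let $v=Yu$. If $\|v^e\|\le\|v^o\|$, then $N(v)^2=Q(v)$. Otherwise $N(v)^2\le(1+c)\|v^e\|^2$. In either case (2.7) gives

$$N(Yu)^2\le\max\{Q(u),\,h^2N(u)^2\}. \tag{2.8}$$

In particular, $N(Y)\le1$.

Suppose that $c<1$. For $N(u)\le1$ and $v=Yu$,
$$Q(Sv)=cQ(v)+(1-c^2)\|v^e\|^2\le c+(1-c)h^2.$$
Applying (2.8) to $Sv$ gives $N(YSY)^2\le c+(1-c)h^2<1$. If $Y=K$, we are done. If $Y=K^*$, we pass to the dual norm by Lemma 1.2. This suffices because $S^2$ commutes with $K$, so that $(YSY)^*=S^{-2}KSK$.

If $c=1$, then $N=\|\cdot\|$, and (2.7) holds for both $K$ and $K^*$. For unit vectors $u,v$,
$$|\langle KSKu,v\rangle|\le\|(Ku)^e\|\,\|(K^*v)^o\|+\|(Ku)^o\|\,\|(K^*v)^e\|\le h<1.\qquad\square$$

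From now on we write
$$s=1-\alpha,\qquad p=\alpha\mu,\qquad h=\beta\mu,\qquad m=h-p,\qquad h_*=\min\Big\{1+g,\frac{1+g^2}{1+g}\Big\}.$$
Then $g=s+p$. Condition (2.6) says that $|s|+p<1$ and $h\le h_*$, with $h=h_*$ allowed only if $g>0$. With $H=(I-sS)^{-1}$, define

$$W_L=pS+hP(I-S),\qquad W_U=pS+h(I-P)(I-S),$$
$$G_L=HW_L,\qquad G_U=HW_U=SG_LS^{-1},\qquad G_\Theta=pHS\Theta.$$

These operators will describe how one component of the error acts on another through an entry of $L$, $U$ and $R$, respectively.

**Lemma 2.2.** *Let $0<\mu<1$ and let (2.6) hold. There are a norm $N$ equivalent to $\|\cdot\|$ and a number $\kappa\in(0,1)$ such that, for all multipliers $\Theta$,*
$$N(G_L),\,N(G_U)\le1,\qquad N(G_LG_U),\,N(G_UG_L),\,N(G_\Theta)\le\kappa.$$

**Proof.** Put $\sigma=|s|$. We first construct a norm for the value $h=h_*$, whatever the sign of $g$. Since $S=PS+SP$, we have $W_L=hP-mPS+pSP$. If $g>0$, then

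$$\eta:=h_*-g=\frac{1-g}{1+g}\in(0,1),\qquad g\eta=1-h_*,\qquad m=\eta+s.$$

*Case I: $s\ge0$.* Then $g>0$. Lemma 2.1(2) applies with $(a,b)=(p,m)$, because $\sigma+a=g$ and $b-\sigma=\eta$. We have
$$VK^*V=W_LH,\qquad V(KSK)^*V=(W_LH)S(W_LH).$$
By Lemma 1.2, there is an admissible norm $N_0$ in which the first of these operators has norm at most $1$ and the second has norm less than $1$. Take $N(u)=N_0(H^{-1}u)$. To transfer the bounds, note that $H$ commutes with $S$, $H^{-1}G_LH=W_LH$, and $H^{-1}G_\Theta H=pS\Theta H$.

*Case II: $s<0$.* Take $(a,b)=(m,p)$. If $g\le0$, then $a=1-\sigma$ and $b-\sigma h=(1-\sigma)g\le0$, so Lemma 2.1(1) applies. If $g>0$, then $\sigma+a=\eta$ and $b-\sigma=g$. Also $a>0$, since $1-g=1+\sigma-p>2\sigma$ implies $\eta>\sigma$. So Lemma 2.1(2) applies.

Let $N$ be the norm supplied by that lemma. The multiplier $(\Sigma u)_t=(-1)^tu_t$ is an isometry for $N$, and $\Sigma S\Sigma=-S$. Hence $G_L=\Sigma K\Sigma$ and $G_LSG_L=-\Sigma KSK\Sigma$.

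In both cases $S$ is an isometry for $N$, and $N(G_L)=N(G_U)\le1$. The Neumann series for $H$ gives
$$N(G_\Theta)\le\frac p{1-\sigma}<1.$$
If $g>0$, we also have $N(G_LSG_L)<1$. Since $G_LG_U=G_LSG_LS^{-1}$ and $G_UG_L=S^{-1}G_LSG_L$, the lemma is proved for $h=h_*$, $g>0$.

For $0\le h<h_*$ we keep the same norm. Displaying the dependence on $h$, we have
$$G_L(h)=\frac h{h_*}\,G_L(h_*)+\Big(1-\frac h{h_*}\Big)pHS.$$
So $N(G_L(h))=N(G_U(h))<1$, which completes the proof. □

The computation of $m$ in this proof also shows that

$$p<h_*\qquad\text{whenever } p>0 \text{ and } |s|+p<1. \tag{2.9}$$

**Proof of Theorem 2.2.** If $\mu=0$, all the inequalities in (2.6) are strict and persist for small positive $\mu$. We may thus assume $\mu>0$.

By Lemma 1.1, the right-hand side of (2.1) is a contraction in a weighted maximum norm. So (2.1) has a unique solution $x^*$.

For $t\ge0$ put $e_t=x^{(t/2)}-x^*$. Choose diagonal matrices $\Phi_t$ with entries in $[-1,1]$ such that $|x^{(t/2)}|-|x^*|=\Phi_te_t$. For $t<0$ put $e_t=0$ and $\Phi_t=0$. Let $T_t=L$ for odd $t$ and $T_t=U$ for even $t$. By (2.2), for all $t\in\mathbb Z$,

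$$e_t-se_{t-1}=\alpha(L+U)e_{t-1}+\beta T_t(e_t-e_{t-1})+\alpha R\Phi_{t-1}e_{t-1}+f_t, \tag{2.10}$$

where $f_0=(I-\beta U)e_0$ and $f_t=0$ for $t\ne0$.

Regard $f$ and the $\Phi_t$ as fixed. Let $\Theta_j$ be the multiplier formed from the $j$th diagonal entries of the $\Phi_t$. Define an operator $\mathcal G$ on $(\ell^2)^n$ by its blocks

$$\mathcal G_{ij}=\mu^{-1}\big(L_{ij}G_L+U_{ij}G_U+R_{ij}G_{\Theta_j}\big).$$

For square summable sequences, (2.10) is equivalent to $e=\mathcal Ge+Hf$.

Expand $(\mathcal G^k)_{ij}$ as a linear combination of products of $k$ operators $G_L,G_U,G_\Theta$. The moduli of the coefficients add up to $\mu^{-k}(J^k)_{ij}$. Because $L$ and $U$ are strictly triangular, a product with a nonzero coefficient cannot contain $n$ consecutive factors $G_L$, or $n$ consecutive factors $G_U$. So every group of $n$ consecutive factors contains a factor $G_\Theta$, a pair $G_LG_U$, or a pair $G_UG_L$. Lemma 2.2 yields

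$$N\big((\mathcal G^k)_{ij}\big)\le\kappa^{\lfloor k/n\rfloor}\mu^{-k}(J^k)_{ij}.$$

This bound does not depend on the $\Phi_t$, and it is summable in $k$ because $\rho(J)\le\mu$.

Hence $\sum_{k\ge0}\mathcal G^kHf$ is a square summable solution of (2.10), and it vanishes for $t<0$. Each $I-\beta T_t$ is invertible, so (2.10) has only one solution that vanishes for $t<0$. The series therefore equals $e$, and

$$\sum_{k\ge0}\|x^{(k)}-x^*\|_2^2\le C\,\|x^{(0)}-x^*\|_2^2,$$

with a constant $C>1$ independent of $x^{(0)}$.

Finally, apply this estimate with $x^{(k)}$ as the initial vector, as in Datko's argument [5]. The tails $E_k=\sum_{j\ge k}\|x^{(j)}-x^*\|_2^2$ satisfy $E_k\le C(E_k-E_{k+1})$. Thus $E_{k+1}\le(1-1/C)E_k$. □

The next theorem shows that no point can be added to (2.6), even within the class (2.3).

**Theorem 2.3.** *Let $0\le\mu<1$, $\alpha>0$ and $\beta\ge0$, and suppose that (2.6) fails. Then there are matrices $A,B$ of some order, satisfying (2.3) with $\Omega=I$ and $\rho(J)=\mu$, for which the TMAOR method does not converge. If $\alpha<2/(1+\mu)$, one can take $A=B$.*

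**Proof.** It suffices to find an example with $\rho(J)\le\mu$. Equality is then obtained by taking the direct sum with

$$A=B=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix}. \tag{2.11}$$

*Case I: $\alpha\ge2/(1+\mu)$.* Let $\mu'=\max\{0,2/\alpha-1\}\le\mu$, and take
$$n=1,\qquad A=1-\mu',\qquad B=1+\mu',\qquad q=2(1+\mu')/\gamma.$$
Then $J=\mu'$ and $x^*=-1$. Start from $x^{(0)}=-\frac12$. If $\alpha<2$, the half-steps alternate between $-\frac12$ and $-\frac32$. If $\alpha\ge2$, each half-step multiplies the error by $1-\alpha\le-1$.

*Case II: $\alpha<2/(1+\mu)$ and $h\ge1+g$.* Take (2.11) and $q=0$. Then $R=0$ and the iteration is linear. Let $T$ be the matrix of the first half-step, and let $\Pi$ exchange the two coordinates. The matrix of the full step is $(\Pi T)^2$. The characteristic polynomial of $\Pi T$ is
$$\chi(\zeta)=(\zeta-p)(\zeta-p+h)-s(s+h\zeta),$$
and
$$\chi(-1)=\alpha(1+\mu)(1+g-h)\le0.$$
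So $\chi$ has a real root $\zeta\le-1$, and the full step has the eigenvalue $\zeta^2\ge1$.

*Case III: $\alpha<2/(1+\mu)$ and $(1+g^2)/(1+g)<h<1+g$.* These inequalities force $g>0$. If $h>1$, replace $\mu$ by the smaller number $1/\beta$, so that $h=1$. For the new value of $g$, either $g\le0$ and Case II applies, or $0<g<1$ and $h_*<1$. We may therefore assume that
$$g>0,\qquad h_*<h\le1.$$
By (2.9), $0<p,m<1$.

We look for an orbit with $x^{(k+1)}=-x^{(k)}$. Identify a real sequence satisfying $u_{t+2}=-u_t$ with the vector $(u_1,u_0)^T$. On such sequences $I-sS$, $W_L$ and $W_U$ act as the matrices

$$Z=\begin{pmatrix}1&-s\\ s&1\end{pmatrix},\qquad W_1=\begin{pmatrix}h&-m\\-p&0\end{pmatrix},\qquad W_2=\begin{pmatrix}0&p\\ m&h\end{pmatrix}.$$

Put $G_i=Z^{-1}W_i$. The eigenvalues of $G_1$ are the roots of
$$\det(\nu Z-W_1)=\nu(\nu-h)-(p+s\nu)(m-s\nu).$$
This quadratic has leading coefficient $1+s^2$, and its value at $\nu=1$ is $1+g^2-h(1+g)<0$. So it has a root $\nu>1$. Since $|\det G_1|=pm/(1+s^2)<1$, the other root has modulus less than $1$.

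Put $\xi_1=p+s\nu$ and $\xi_2=m-s\nu$. Then $\xi_1+\xi_2=h$ and $\xi_1\xi_2=\nu(\nu-h)>0$, so $0<\xi_1,\xi_2<\nu$. The vectors $v=(\nu,-\xi_1)^T$ and $w=(\nu,-\xi_2)^T$ are right and left null vectors of $\nu Z-W_1$. As $\nu$ is a simple eigenvalue, $w^TZv\ne0$ and

$$\nu^{-k}G_1^k\to\frac{vw^TZ}{w^TZv},\qquad \nu^{-k}\operatorname{tr}(G_2G_1^k)\to\frac{w^TW_2v}{w^TZv}.$$

The last limit is not zero, because
$$w^TW_2v=-p\,\xi_1(\nu-\xi_2)-m\,\xi_2(\nu-\xi_1)<0.$$
Thus $|\operatorname{tr}(G_2G_1^k)|\to\infty$, while $\det(G_2G_1^k)\to0$. For large $n$, the matrix $G_2G_1^{n-1}$ therefore has a real eigenvalue $\lambda$ with $|\lambda|>1$. Let $y_1$ be a corresponding real eigenvector, and put $y_i=G_1^{i-1}y_1$. Then

$$Zy_1=\lambda^{-1}W_2y_n,\qquad Zy_i=W_1y_{i-1}\quad(2\le i\le n). \tag{2.12}$$

Now take $q=0$ and the $n\times n$ matrices

$$A=B=\begin{pmatrix}1&&&-\mu/\lambda\\-\mu&1&&\\&\ddots&\ddots&\\&&-\mu&1\end{pmatrix}. \tag{2.13}$$

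Here $\rho(J)=\rho(|C_A|)=\mu|\lambda|^{-1/n}<\mu$, so (2.3) holds. Let the $i$th component of $(x^{(t/2)})_t$ be the sequence represented by $y_i$. Then (2.12) is exactly the iteration (2.2). The orbit is nonzero, so $x^{(0)}\ne0$, and $x^{(k)}=(-1)^kx^{(0)}$ does not converge. □

Combining Theorems 2.2 and 2.3 with (2.5), we obtain the best possible form of Theorem 2.1.

**Corollary 2.1.** *Fix $\varrho\in[\frac12,1)$, $\alpha>0$ and $\beta\ge0$, and put $g=1-2\alpha(1-\varrho)$. Consider all problems, of all orders, that satisfy (2.3) with this value of $\varrho$.*

(1) *The TMAOR method converges on all of them if and only if $\alpha<1/\varrho$ and*

$$\begin{cases}(2\varrho-1)\beta\le\dfrac{1+g^2}{1+g}&\text{if } g>0,\\[8pt] (2\varrho-1)\beta<1+g&\text{if } g\le0.\end{cases}$$

(2) *If $\beta\le\alpha$, which includes the two-step modulus-based SOR method, it converges on all of them if and only if $\alpha<1/\varrho$.*

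(3) *If $\alpha\le1$, it converges on all of them whenever $(2\varrho-1)\beta\le2\sqrt2-2$. No larger constant works for all $\alpha\le1$ and all $\varrho$.*

**Proof.** Part (1) is (2.6) with $\mu=2\varrho-1$. Part (2) follows from (2.9), the case $\mu=0$ being immediate. For (3), we have $g\ge0$, and the minimum of $(1+g^2)/(1+g)$ on $[0,1]$ is $2\sqrt2-2$. It is attained at $g=\sqrt2-1$, for instance when $\alpha=1$ and $\varrho=1/\sqrt2$. □

**Remark 2.1.** For $\beta\ge0$, condition (2.4) is equivalent to $\alpha<1/\varrho$ and $\beta<\frac12(\alpha+\min\{1,\alpha\}/\varrho)$. Its range of $\alpha$ is therefore exact. For $\varrho=3/4$, the ranges of $\beta$ compare as follows.

| $\alpha$ | $1/4$ | $1/2$ | $1$ | $5/4$ |
|---|---|---|---|---|
| Theorem 2.1 | $\beta<7/24$ | $\beta<7/12$ | $\beta<7/6$ | $\beta<31/24$ |
| Exact range | $\beta\le113/60$ | $\beta\le25/14$ | $\beta\le5/3$ | $\beta\le73/44$ |

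For fixed $\varrho>\frac12$ and $\alpha\to0$, the bound on $\beta$ in (2.4) tends to $0$, whereas the exact bound tends to $1/(2\varrho-1)$. Also, (2.4) never allows $\beta\ge2$, whereas for fixed $\alpha<2$ the exact bound tends to infinity as $\varrho\to\frac12$.

**Remark 2.2.** The proof in [7] shows that each half-step contracts the error. No argument of this kind can give the whole area (2.6). Indeed, let $\mu>0$, $\alpha<2/(1+\mu)$ and

$$\frac{1+g}2<h<h_*.$$

This interval is nonempty because $|g|<1$. Then $\delta=(2h-p)/(1+s)>1$. In (2.13) take $\lambda=-p\delta^{n-1}/(1+s)$, with $n$ so large that $|\lambda|>1$. Substitution in (2.2) shows that the first half-step maps $(1,\delta,\dots,\delta^{n-1})^T$ to its negative. So it is not a contraction in any norm, although the two-step method converges by Theorem 2.2.

**Remark 2.3.** The examples in Cases II and III have $A=B$, so they also satisfy the condition of [14] that each nonzero $b_{ij}$ has the sign of $a_{ij}$. For $\alpha<1/\varrho$, restoring that condition therefore does not enlarge the range of $\beta$.

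When $A=B$ and $\Omega=I$, (2.2) is the SAOR method for a linear system, and $J$ is the modulus of its Jacobi matrix. For $0<\alpha<2/(1+\mu)$, Theorems 2.2 and 2.3 thus give the exact range of $\beta\ge0$ for SAOR on $H_+$-matrices with $\rho(J)=\mu$. Setting $\beta=\alpha$ in the boundary equation $\beta\mu(1+g)=1+g^2$ gives $\alpha^2\mu=1+(1-\alpha)^2$. For $\mu>\frac12$ its smaller root is $2/(1+\sqrt{2\mu-1})$, the SSOR threshold of Neumaier and Varga [9]. That threshold thus lies on the continuation of our boundary curve beyond $\alpha=2/(1+\mu)$.

## References

[1] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numerical Linear Algebra with Applications, 2010, 17, 917–933.

[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[3] Lj. Cvetković, A. Hadjidimos and V. Kostić, *On the choice of parameters in MAOR type splitting methods for the linear complementarity problem*, Numerical Algorithms, 2014, 67, 793–806.

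[4] Lj. Cvetković and V. Kostić, *A note on the convergence of the MSMAOR method for linear complementarity problems*, Numerical Linear Algebra with Applications, 2014, 21, 534–539.

[5] R. Datko, *Uniform asymptotic stability of evolutionary processes in a Banach space*, SIAM Journal on Mathematical Analysis, 1972, 3, 428–445.

[6] A. Hadjidimos and A. Yeyios, *Symmetric accelerated overrelaxation (SAOR) method*, Mathematics and Computers in Simulation, 1982, 24, 72–76.

[7] C. Li and S. Wu, *On the two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems*, published online September 2025.

[8] F. Mezzadri and E. Galligani, *Modulus-based matrix splitting methods for horizontal linear complementarity problems*, Numerical Algorithms, 2020, 83, 201–219.

[9] A. Neumaier and R. S. Varga, *Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to H-matrices*, Linear Algebra and its Applications, 1984, 58, 261–272.

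[10] G.-C. Rota and G. Strang, *A note on the joint spectral radius*, Indagationes Mathematicae, 1960, 22, 379–381.

[11] R. S. Varga, W. Niethammer and D.-Y. Cai, *p-cyclic matrices and the symmetric successive overrelaxation method*, Linear Algebra and its Applications, 1984, 58, 425–439.

[12] G. Zames, *On the input-output stability of time-varying nonlinear feedback systems, Part I*, IEEE Transactions on Automatic Control, 1966, 11, 228–238.

[13] L.-L. Zhang, *Two-step modulus-based matrix splitting iteration method for linear complementarity problems*, Numerical Algorithms, 2011, 57, 83–99.

[14] H. Zheng and S. Vong, *A two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems*, Numerical Algorithms, 2021, 86, 1791–1810.
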